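# Short Proofs for Continuous k-Center Clustering of Distributed Insert-Only Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Cormode, Muthukrishnan and Zhuang showed that $m$ sites observing insert-only streams in a metric space can maintain a $(2+\varepsilon)$-approximate $k$-center clustering at a coordinator. Their protocol sends $O(\frac{km}{\varepsilon}\log\Delta)$ points and stores $O(\frac{k}{\varepsilon}\log\Delta)$ points per site, where $\Delta$ is the spread of the data. We give a short, direct proof of this theorem in their model of instantaneous messages. It covers both radius and diameter, and needs no prior knowledge of the distances. The proof trims the standard parallel guessing argument but does not replace it.

We then show that parallel guessing can be removed if one guarantee is relaxed. A single guess gives the same communication bound, either with factor $4+\varepsilon$ and only $k+1$ points per site, or with factor $2+\varepsilon$ when sites retain their input.

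## 1 Introduction

When data is gathered at many places at once, keeping a clustering up to date is largely a matter of deciding which points need not be reported. Cormode, Muthukrishnan and Zhuang [3] studied this question for the $k$-center objective. Their main result [3, Theorem 6] says that a protocol called Global-PG achieves factor $2+\varepsilon$, with communication and space bounds that do not involve the length of the streams. A companion result [3, Theorem 4] gives factor $4+\varepsilon$ when each site clusters its own points.

Both results are derived from a centralized algorithm that runs many guesses of the optimal radius in parallel. Its analysis divides the guesses into three ranges relative to the optimum. The algorithm is then either simulated across the sites or combined with a theorem on merging clusterings. We ask how much of this is needed.

**Our Contributions.**

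1. We prove the main theorem of [3] at full strength (Theorem 3). Accuracy follows from examining one guess, and both cost bounds follow from one count. Comparing with the optimal *diameter* handles both objectives, and inputs of cost zero, in the same step.

2. We obtain the guarantees of [3, Theorem 4] from a simpler algorithm, with no parallel guesses and no merging theorem (Theorem 1). Each site stores $k+1$ points instead of $O(\frac{k}{\varepsilon}\log\Delta)$, while the coordinator keeps everything it receives.

3. The same algorithm gives the accuracy and communication bounds of the main theorem, provided that sites keep all their points (Theorem 2).

Our aim was a proof of the main theorem simpler than any known, and we meet it only in part. The savings in Theorem 3 are in case analysis and setup. Its core is the folklore argument, and we do not claim a conceptually simpler one. Theorems 1 and 2 do remove the parallel guesses, but each gives up one guarantee of the main theorem.

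**Outline.** Section 2 describes the model and earlier work. Section 3 gives the centralized tools, Section 4 the distributed protocols, and Section 5 an extension. The proof of the main theorem consists of Lemma 1 and Theorem 3 alone.

## 2 Preliminaries

### 2.1 Continuous Distributed Model

We use the model of [3]. There are $m$ sites and a coordinator. At each time step, each site may receive one point of a metric space with distance $d$. Points are never deleted. Messages are instantaneous, so all exchanges caused by a step finish within that step, and the coordinator must then hold a good clustering. Space and communication are counted in points, and a broadcast costs $m$.

For the analysis, fix any time and let $S\ne\emptyset$ be the set of points received so far. Let $d_{\min}$ and $d_{\max}$ be the least and greatest distances between distinct points of $S$, taking both to be $1$ if $|S|=1$. The *spread* is $\Delta=d_{\max}/d_{\min}$. None of these values is given to the algorithms. For $k\ge1$ and $0<\varepsilon\le1$, put

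$$\gamma=1+\tfrac{\varepsilon}{2},\qquad L=3+\log_\gamma\Delta,\qquad N=(k+1)L=O\!\left(\tfrac{k}{\varepsilon}\log\Delta\right).$$

Inside $O(\cdot)$, we read $\log\Delta$ as $\max(1,\log\Delta)$.

### 2.2 Prior Work on Clustering Algorithms

Gonzalez [5] and Hochbaum and Shmoys [7] gave offline 2-approximations, by furthest points and by distance thresholds respectively. The use of $k+1$ well-separated points as a lower bound comes from this work.

Running thresholds in parallel over a stream is described in [3], where related ideas are called folklore, and it is now course material [1]. McCutchen and Khuller [11] and Guha [6] reduce the centralized space to $O(\frac{k}{\varepsilon}\log\frac{2}{\varepsilon})$ by a further argument. Recent papers on harder dynamic models [4, 12] contain concise versions of the threshold argument, and these are the closest to our proof of Theorem 3. They work over a known range of distances. That assumption can be removed by growing the set of guesses online [13], as noted in [4].

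Our single-guess algorithm borrows its phases from the doubling algorithm of Charikar et al. [2]: a phase ends when $k+1$ separated points are found. We discard the centers at that moment instead of merging them. Lattanzi and Vassilvitskii [8] bounded the total number of center changes of the doubling algorithm. Raising a threshold after each batch of irrevocable selections appears in online $k$-means [9]. Applying Gonzalez's algorithm to a union of local summaries is standard [3, 10]. We have not seen Theorems 1 and 2 stated, but their ingredients are due to these authors.

## 3 Centralized Clustering Algorithms

Write $d(p,C)=\min_{c\in C}d(p,c)$, with $d(p,\emptyset)=\infty$. We say that $C$ *covers* a set *within* $r$ if $d(p,C)\le r$ for every point $p$ of that set.

**Definition 1.** *A $k$-center clustering of $S$ is given by at most $k$ centers, with each point assigned to a nearest center. Its* radius *is the greatest distance from a point to its center. Its* diameter *is the greatest distance between two points with the same center.*

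All our comparisons are with one number. Let $D$ be the least value such that $S$ can be partitioned into at most $k$ parts, each of diameter at most $D$.

**Lemma 1.** *(a) Among any $k+1$ points of $S$, two are at distance at most $D$.*

*(b) If at most $k$ centers cover $S$ within $\alpha D$, they form a $2\alpha$-approximation for both radius and diameter.*

*Proof.* (a) Two of the points lie in the same part.

(b) Every clustering is a partition, so it has diameter at least $D$. By the triangle inequality, it has radius at least $D/2$. The given centers have radius at most $\alpha D$, and hence diameter at most $2\alpha D$. □

Our centers are always input points, but (b) holds even against centers chosen anywhere in the metric space. If exactly $k$ centers are wanted, adding more preserves the cover.

### 3.1 Furthest Point Algorithm

Given a nonempty $Q\subseteq S$, Gonzalez's algorithm [5] starts with any point of $Q$. It repeatedly adds a point of $Q$ furthest from those already chosen, until it has $k$ centers or has exhausted $Q$.

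These centers cover $Q$ within $D$. To see this, suppose that some $q\in Q$ is at distance $\rho>0$ from them. Since $q$ was always a candidate, each center was at distance at least $\rho$ from the earlier ones. So $q$ and the $k$ centers are pairwise at least $\rho$ apart, and $\rho\le D$ by Lemma 1(a).

### 3.2 Single Guess Algorithm

The state is a set $C$, initially empty, and a number $R$, initially $0$. A point $p$ is *far* if $d(p,C)>R$. Only far points may be *accepted*, by the following rule.

> Add $p$ to $C$. If now $|C|=k+1$, *restart*: let $s$ be the least distance between two points of $C$, set $R=\gamma s$, and empty $C$.

**Lemma 2.** *In any run on points of $S$, in any order and with repetitions allowed, $R\le\gamma D$ always holds and there are at most $N$ acceptances.*

*Proof.* The points of $C$ are pairwise more than $R$ apart. So at a restart, Lemma 1(a) gives $R<s\le D$. The second inequality shows that the new value of $R$ is at most $\gamma D$. The first shows that $s$ exceeds $\gamma$ times its value at the preceding restart, if there was one.

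Since $s\in[d_{\min},d_{\max}]$, there are at most $1+\log_\gamma\Delta$ restarts. They divide the run into at most $L$ phases, each with at most $k+1$ acceptances. □

## 4 Continuous Distributed Clustering

### 4.1 Merging Local Solutions

A streaming algorithm cannot simply forget its centers at a restart, because they represent points it has discarded. A remote site can, because the coordinator remembers them.

**Local Algorithm Based on a Single Guess (Local-SG).** Each site runs its own copy of the Single Guess algorithm. If an arriving point is far, the site accepts it and sends it to the coordinator. Otherwise the site drops it. The coordinator keeps the set $Q$ of all points it has received, and reports the Furthest Point centers of $Q$.

**Theorem 1.** *On insert-only streams, Local-SG maintains a $(4+\varepsilon)$-approximation for both radius and diameter. It sends at most $mN=O(\frac{km}{\varepsilon}\log\Delta)$ points, all towards the coordinator. Each site stores at most $k+1$ points, and the coordinator at most $mN$.*

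*Proof.* Apply Lemma 2 at each site. The site sends at most $N$ points, and each point it drops is within $\gamma D$ of a point it has sent. So $Q$ covers $S$ within $\gamma D$. The reported centers cover $Q$ within $D$, and therefore cover $S$ within $(1+\gamma)D$. Lemma 1(b) gives the factor $2(1+\gamma)=4+\varepsilon$. □

### 4.2 Maintaining Global Solutions

The factor 4 arises from covering in two steps. To avoid the second step, all parties share one state, which they update in *rounds*. In a round, each site that has a point to offer sends one such point, and the coordinator broadcasts one of those it receives. A round costs at most $2m$ points, however many sites take part.

**Global Algorithm Based on a Single Guess (Global-SG).** The parties share one copy of the Single Guess algorithm, and sites keep all their points. While any site holds a far point, old or new, a round takes place in which far points are offered and everyone accepts the broadcast point. When no far point remains, the coordinator reports $C$.

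**Theorem 2.** *On insert-only streams, with sites retaining their input, Global-SG maintains a $(2+\varepsilon)$-approximation for both radius and diameter. It sends at most $2mN=O(\frac{km}{\varepsilon}\log\Delta)$ points.*

*Proof.* By Lemma 2, there are at most $N$ rounds in total. Whenever they stop, $C$ has at most $k$ points and covers $S$ within $R\le\gamma D$. Apply Lemma 1(b). □

To discard points while keeping this accuracy, we return to the protocol of [3].

**Global Algorithm Based on Parallel Guessing (Global-PG).** The *guesses* are $0$ and all integer powers of $\gamma$. (Allowing all of these avoids choosing a unit of length or a range.) For each guess $R$, the parties share a set $C_R$, initially empty. The guess is *active* while $|C_R|\le k$. It *needs* a point $p$ if it is active and $d(p,C_R)>R$.

A site drops its new point as soon as no guess needs it. Until then, it offers the point in successive rounds. Each broadcast point is added to $C_R$ for every guess $R$ that needs it, after which no guess needs that point. Once all points have been dropped, the coordinator reports the set of the least active guess.

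Each maximal interval of guesses with a common set is stored once. Adding $p$ to an active interval with set $C$ affects just its guesses below $d(p,C)$. The proof shows that there are finitely many intervals, each with a least guess, so all these operations are finite.

**Theorem 3** (Theorem 6 of [3]). *On insert-only streams, Global-PG maintains a $(2+\varepsilon)$-approximation at the coordinator, for both radius and diameter. It sends at most $2mN=O(\frac{km}{\varepsilon}\log\Delta)$ points, and each site stores $O(N)=O(\frac{k}{\varepsilon}\log\Delta)$ points.*

*Proof. Cost.* Two guesses have the same history if every distance in $S$ exceeds both or neither. This holds for all guesses below $d_{\min}$, and also for all guesses at least $d_{\max}$. At most $1+\log_\gamma\Delta$ guesses lie between. So the guesses form at most $L$ intervals, each with a least guess and one common set of at most $k+1$ points. The shared state therefore has at most $N$ points. Every round enlarges one of these sets, so there are at most $N$ rounds.

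*Accuracy.* Let $R$ be the least guess with $R\ge D$, so that $R\le\gamma D$. The points of $C_R$ are pairwise more than $D$ apart, so $R$ is active by Lemma 1(a). Hence the reported guess $R'$ is at most $\gamma D$. Sets only grow, so $R'$ has always been active. Every point of $S$ was thus within $R'$ of $C_{R'}$ when it was dropped, and it still is. Lemma 1(b) gives the factor $2\gamma=2+\varepsilon$. □

The centralized streaming result [3, Theorem 1] is the case $m=1$. As in [3], testing a point takes $O(\frac{k}{\varepsilon}\log\Delta)$ distance computations, one for each stored point.

### 4.3 Summary of Properties of the Algorithms

| Algorithm | Guarantee | Guesses held | Space per site | Communication |
|---|---|---|---|---|
| Local-PG [3] | $4+\varepsilon$ | $O(\frac1\varepsilon\log\Delta)$ | $O(\frac k\varepsilon\log\Delta)$ | $O(\frac{km}\varepsilon\log\Delta)$ |
| Local-SG (Theorem 1) | $4+\varepsilon$ | 1 | $k+1$ | $O(\frac{km}\varepsilon\log\Delta)$ |
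| Global-FP [3] | $2+\varepsilon$ | none | its whole input | no bound given |
| Global-SG (Theorem 2) | $2+\varepsilon$ | 1 | its whole input | $O(\frac{km}\varepsilon\log\Delta)$ |
| Global-PG ([3], Theorem 3 here) | $2+\varepsilon$ | $O(\frac1\varepsilon\log\Delta)$ | $O(\frac k\varepsilon\log\Delta)$ | $O(\frac{km}\varepsilon\log\Delta)$ |

Local-SG moves storage from the sites to the coordinator. Under Local-PG, the coordinator needs only the latest $k$ centers from each site.

## 5 Extension: Variable Numbers of Clusters

As observed in [3] for its algorithms, the number of clusters can be lowered to any $k'\le k$ at query time. Let $D'\ge D$ be the analogue of $D$ for $k'$ parts.

For Global-PG, report the set of the least guess with $|C_R|\le k'$. This guess is active, and the accuracy argument with $k'$ and $D'$ bounds it by $\gamma D'$. For Local-SG, stop Furthest Point after $k'$ centers. They cover $S$ within $D'+\gamma D\le(1+\gamma)D'$. The factors remain $2+\varepsilon$ and $4+\varepsilon$.

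## 6 Conclusions

The main theorem of [3] follows from one use of the pigeonhole principle and one count of stored points. A single guess suffices for factor $4+\varepsilon$ with small space at the sites, and for factor $2+\varepsilon$ when sites keep their data. We do not know how to obtain factor $2+\varepsilon$ and small space together without parallel guesses.
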